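\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\bf Smoothing Discrete Risks Consistently with Pooling:\\[1mm]
A Canonical Rule on Finite Domains, Its Relatives\\[1mm]
on Infinite Domains, and Statistical Inference}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small
{\bf\em Abstract\/}.
The Value-at-Risk of a discrete risk jumps as its level varies. We ask whether the basic operations of actuarial modeling determine how the jumps should be smoothed. For finitely supported risks on the real line, they do, up to one parameter. Suppose that a smoothing rule commutes with the pooling of independent risks and with Esscher transforms, and that the smoothed mean respects stochastic order and is correct for sure losses. Unless the rule turns every risk into a constant, it must average the Esscher premium against a centered Cauchy law of some width $\delta\ge0$. Conversely, we prove that this average is always the Esscher premium of a probability distribution with the same range. For bounded non-constant claim counts and $\delta>0$, that distribution has an explicit positive density, and its quantile estimators are asymptotically normal at all but finitely many levels. On infinite domains, no rule commuting with both operations can smooth a Poisson law. We therefore embed the Cauchy rule in a larger family of rules that commute with pooling, and determine which members extend continuously to all non-negative risks. The simplest non-trivial ones remove the jumps for every claim count. They admit normal (possibly degenerate) and bootstrap approximations outside a countable set of levels, with no truncation and no moment condition.

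\medskip

{\bf\em Keywords\/}. Bootstrap; Cauchy Distribution; Claim Counts; Convolution; Esscher Transform; Smoothed Quantiles; Value-at-Risk.
}
\end{quote}

\section{Introduction and Motivation}
\label{sec1}

When a loss $Y$ is discrete, its Value-at-Risk (VaR) is a step function of the probability level, so a negligible change of level can move the required capital by a whole step. The usual response is to replace $Y$ by a smoothed variable $Y^*$ and to report the quantiles $Q^*(u)$ of $Y^*$. One can add independent noise \citep{MSS05}, or average the quantile function with beta weights \citep{HD82,WH11,BR23}. \citet{YBZ23} carried the second method to infinite domains by truncating to a window around the mean. They applied it to the conditional five number summary (C5NS), which consists of the quantiles at the levels $p+(1-p)v$ with $v=0.10,0.25,0.50,0.75,0.90$.

One argument that \citet{YBZ23} give for their method is that it frees the user from choosing a kernel. They also read tail probabilities from $Y^*$, and so treat it as a loss model in its own right. This raises a basic question: is there a smoothing of discrete risks that is dictated by the way loss models are used?

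Two operations are central to that use. Independent policies are \emph{pooled}, which convolves their distributions. Rating factors and safety loadings act through the \emph{Esscher transform}, which tilts a distribution exponentially. Together, these operations generate the exponential dispersion models behind generalized linear modeling \citep{J87}. If smoothing does not commute with them, then the capital of a portfolio depends on the stage of the calculation at which smoothing is done. Neither added noise nor beta weighting commutes with pooling (Section~\ref{sec21}).

We show that on finite domains a rule commuting with both operations exists. Write $\Pi_Y(t)=\E[Ye^{tY}]/\E[e^{tY}]$ for the Esscher premium, and let $C$ be a standard Cauchy variable. The rule is
\begin{equation}
\label{cauchy}
\Pi_{Y^*}(t)~=~\E\big[\Pi_Y(t+\delta C)\big],\qquad t\in\R ,
\end{equation}
with $\delta\ge0$, and we call it the \emph{Cauchy rule}. An average of Esscher premiums is usually not the Esscher premium of any distribution. Our main result, Theorem~\ref{main}, says that this particular average is one for every bounded $Y$, and that the resulting VaR has no jumps when $\delta>0$. It also says that no other non-degenerate rule on finitely supported real risks commutes with both operations, provided that the smoothed mean is monotone and correct for sure losses.

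On infinite domains, the two operations cannot both be kept. If only pooling is kept, relatives of the Cauchy rule remove the jumps of every claim count distribution. They support inference for the C5NS, outside a countable set of levels, without the truncation and the finite variance required by \citet{YBZ23}.

The closest earlier work concerns single numbers attached to a risk. Mixtures of Esscher premiums were studied as additive premium principles by \citet{GG81} and \citet{GKLT04}. \citet{MPST24} found all monotone additive statistics of bounded risks, and their theorem is the first step of our uniqueness proof. For maps between distributions, \citet{ST25} showed that Esscher transforms are the only support-preserving maps of finitely supported count laws that commute with convolution. Our results show that many more maps appear when only the convex hull of the support has to be preserved. The existence proof combines the theorem of \citet{S13} on traces of matrix exponentials with the determinantal representation of \citet{HV07}.

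Section~\ref{sec2} sets up the rules and proves existence, uniqueness, and the criterion for extension to infinite domains. Section~\ref{sec3} computes the smoothed distributions of claim counts. Section~\ref{sec4} treats estimation and the bootstrap, and Section~\ref{sec5} discusses the scope of the results.

\section{Smoothed Discrete Risks}
\label{sec2}

\subsection{Finite Domains}
\label{sec21}

For a bounded risk $Y$, let $M_Y(t)=\E[e^{tY}]$, so that $\Pi_Y=M_Y'/M_Y$, and let $\min Y$ and $\max Y$ be the end points of its support. The function $\Pi_Y$ is continuous and non-decreasing, determines the law of $Y$, and has limits $\min Y$ at $-\infty$ and $\max Y$ at $+\infty$. It is additive over independent risks. Weak convergence of laws on a fixed compact interval implies pointwise convergence of their premiums. The Esscher transform $Y^{[\theta]}$ has density $e^{\theta y}/M_Y(\theta)$ with respect to the law of $Y$, and $\Pi_{Y^{[\theta]}}(t)=\Pi_Y(t+\theta)$. We write $\varepsilon_x$ for the unit mass at $x$.

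A \emph{smoothing rule on finite domains} assigns to each finitely supported law on $\R$, that of $Y$, a bounded law, that of $Y^*$. The c.d.f.\ and the quantile function of $Y^*$ are denoted by $F^*$ and $Q^*$. We consider three requirements.
\begin{itemize}
\item[(P)] {\em Pooling.} $(X+Y)^*$ has the law of $X^*+Y^*$, the summands being independent on both sides.
\item[(E)] {\em Esscher transforms.} $(Y^{[\theta]})^*$ has the law of $(Y^*)^{[\theta]}$ for every $\theta\in\R$.
\item[(M)] {\em Monotone mean.} If $X$ is stochastically smaller than $Y$, then $\E[X^*]\le\E[Y^*]$. Also, $\E[c^*]=c$ for every constant $c$.
\end{itemize}

Adding a fixed non-degenerate noise violates (P) already when $X=Y=0$. Beta weighting violates it too. Indeed, for a non-constant finitely supported risk with minimum $0$, the beta-weighted quantile is asymptotic to a positive multiple of $u$ as $u\downarrow0$. Thus $F^*(y)$ is of order $y$ near zero, whereas the c.d.f.\ of a sum of two such smoothed risks is of order $y^2$.

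\subsection{Infinite Domains}
\label{sec22}

Requirements (P) and (E) cannot both be kept when the Poisson law has to be smoothed.

\begin{proposition}
\label{poisson}
Suppose that a rule maps the Poisson laws to laws with everywhere finite moment generating functions and satisfies {\rm(P)} and {\rm(E)} on them. Then every smoothed Poisson law is again Poisson, possibly with mean zero.
\end{proposition}

\begin{proof}
Let $Y$ be Poisson with mean $1$. Then $Y^{[\log n]}$ has the law of a sum of $n$ independent copies of $Y$, so $\Pi_{Y^*}(t+\log n)=n\Pi_{Y^*}(t)$. The continuous function $e^{-t}\Pi_{Y^*}(t)$ has the incommensurable periods $\log2$ and $\log3$, and hence equals a constant $c$. Since $\Pi_{Y^*}$ is non-decreasing, $c\ge0$. Thus $Y^*$ is Poisson with mean $c$, and (E) gives the other cases.
\end{proof}

We therefore place the Cauchy rule in a larger family that retains (P). Let $\HH$ be the open upper half-plane. For a probability measure $\nu$ on $\R$, put
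\[
G_\nu(w)=\int\frac{\nu(ds)}{w-s},\qquad \varphi_\nu(w)=\frac1{G_\nu(w)},\qquad w\in\HH .
\]
We use two classical facts \citep[see, e.g.,][]{BV93}. First, $\nu\mapsto\varphi_\nu$ is a bijection onto the holomorphic maps $\varphi:\HH\to\HH$ with $\varphi(iy)/(iy)\to1$ as $y\to\infty$. Second, probability measures $\nu^{(n)}$ converge weakly to $\nu$ if and only if $G_{\nu^{(n)}}\to G_\nu$ pointwise.

For real $t$, let $\nu_t$ be the probability measure with $\varphi_{\nu_t}=\varphi_\nu-t$. These measures are familiar from the theory of rank one perturbations \citep{Si95}. They depend weakly continuously on $(\nu,t)$. The \emph{$\nu$-rule} is defined by
\begin{equation}
\label{nurule}
\Pi_{Y^*}(t)~=~\int\Pi_Y(s)\,\nu_t(ds),\qquad t\in\R .
\end{equation}
If $\nu$ is the law of $b+\delta C$, then $\varphi_\nu(w)=w-b+i\delta$, and $\nu_t$ is the law of $t+b+\delta C$. The choice $b=0$ gives the Cauchy rule.

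\subsection{Theoretical Foundations}
\label{sec23}

We first show that equation~\eqref{nurule} defines a distribution. Two published theorems are needed.
\begin{itemize}
\item \citet{S13}: if $A'$ and $B'$ are real symmetric matrices of the same size, then $\tr e^{A'+tB'}=\int e^{ty}\rho(dy)$ for all real $t$, where $\rho$ is a positive measure with compact support. (The theorem is usually stated for semidefinite $B'$. Adding a multiple of the identity removes that restriction.)
\item \citet{HV07}, in the form given by \citet{LPR05}: let $P(y,s,t)$ be a real homogeneous polynomial with $P(1,0,0)=1$, and suppose that its roots in $y$ are real for all real $s,t$. Then $P(y,s,t)=\det(yI-sA'-tB')$ for some real symmetric $A'$ and $B'$.
\end{itemize}

\begin{lemma}
\label{det}
Let $Y$ have finite support, and let $A$ and $B$ be real symmetric $m\times m$ matrices. Then $\det M_Y(A+tB)/\det M_Y(A)$, as a function of $t$, is the moment generating function of a bounded risk.
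\end{lemma}

\begin{proof}
Let $\lambda_1(s,t),\dots,\lambda_m(s,t)$ be the eigenvalues of $sA+tB$. For real $x_1,\dots,x_m$, consider the product over all permutations $\sigma$ of $\{1,\dots,m\}$,
\[
P(y,s,t)=\prod_\sigma\Big(y-\sum_{i=1}^m x_{\sigma(i)}\lambda_i(s,t)\Big).
\]
The coefficient of $y^{m!-k}$ is a symmetric homogeneous polynomial of degree $k$ in the eigenvalues, and hence a homogeneous polynomial of degree $k$ in $(s,t)$. The roots in $y$ are real. The Helton--Vinnikov theorem therefore gives symmetric $A',B'$ such that
\[
\sum_\sigma\exp\Big(\sum_{i=1}^m x_{\sigma(i)}\lambda_i(1,t)\Big)=\tr e^{A'+tB'} .
\]
By Stahl's theorem, this is the Laplace transform of a positive measure with compact support. If $Y_1,\dots,Y_m$ are independent copies of $Y$, then
\[
\det M_Y(A+tB)=\prod_{i=1}^m M_Y\big(\lambda_i(1,t)\big)
=\frac1{m!}\,\E\sum_\sigma\exp\Big(\sum_{i=1}^m Y_{\sigma(i)}\lambda_i(1,t)\Big)
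\]
is a finite mixture of such transforms. Normalizing at $t=0$ completes the proof.
\end{proof}

Symmetrized products of this kind are a standard way to build hyperbolic polynomials \citep{BGLS01}, and \citet{LS12} extended Stahl's theorem to elementary symmetric functions of $e^{A+tB}$. When $A$ and $B$ commute, the lemma merely produces a linear combination of independent Esscher transforms of $Y$, which is still discrete. The smoothing comes from non-commutativity.

\begin{theorem}
\label{exist}
For every probability measure $\nu$ on $\R$ and every bounded $Y$, exactly one bounded law satisfies equation~\eqref{nurule}. Moreover:
\begin{enumerate}[label=\rm(\roman*)]
\item the $\nu$-rule satisfies {\rm(P)}, and $\min Y^*=\min Y$ and $\max Y^*=\max Y$;
\item the law of $Y^*$ is weakly continuous in $\nu$, and equals that of $Y$ when $\nu=\varepsilon_0$;
\item the rule with map $\varphi_1$, followed by the rule with map $\varphi_2$, is the rule with map $\varphi_2\circ\varphi_1$.
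\end{enumerate}
\end{theorem}

\begin{proof}
First let $\nu$ have finite support. Choose a symmetric matrix $A$ and a unit vector $v$ with $G_\nu(w)=v'(w-A)^{-1}v$, for example a diagonal $A$, and put $B=vv'$. The Sherman--Morrison formula gives
\[
v'(w-A-tB)^{-1}v=\frac{G_\nu(w)}{1-tG_\nu(w)}=\frac1{\varphi_\nu(w)-t}.
\]
Thus $\nu_t$ is the spectral measure of $A+tB$ at $v$, and
\[
\frac{d}{dt}\log\det M_Y(A+tB)=\tr\big(B\,\Pi_Y(A+tB)\big)=\int\Pi_Y\,d\nu_t .
\]
Equation~\eqref{nurule} is therefore equivalent to
\begin{equation}
\label{detrule}
M_{Y^*}(t)=\det M_Y(A+tB)\big/\det M_Y(A).
\end{equation}
For finitely supported $Y$, Lemma~\ref{det} supplies a solution. Its premium lies between $\min Y$ and $\max Y$, and hence so does its support.

For general $\nu$, take finitely supported $\nu^{(n)}\to\nu$. Then $\int\Pi_Y\,d\nu^{(n)}_t\to\int\Pi_Y\,d\nu_t$ for each $t$, because $\Pi_Y$ is bounded and continuous. The corresponding laws live on a fixed compact interval, and any weak limit point solves~\eqref{nurule}. For general bounded $Y$, apply the same argument to $\lfloor nY\rfloor/n$, using bounded convergence. The solution is unique because the premium determines the law. The same limit argument proves (ii).

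Property (P) holds because~\eqref{nurule} is linear in $\Pi_Y$. The image of $\nu_t$ under $s\mapsto s/|t|$ has transform $|t|/(\varphi_\nu(|t|w)-t)$. Since $\varphi_\nu(|t|w)/|t|\to w$, this tends to $1/(w\mp1)$ as $t\to\pm\infty$. Hence $\nu_t$ escapes to $\pm\infty$, and $\Pi_{Y^*}$ has the same limits as $\Pi_Y$. This proves (i).

For (iii), let $\nu^1$ and $\nu^2$ correspond to $\varphi_1$ and $\varphi_2$. The composite rule integrates $\Pi_Y$ against $\int\nu^1_r\,\nu^2_t(dr)$. The transform of this measure is $\int(\varphi_1(w)-r)^{-1}\nu^2_t(dr)=1/(\varphi_2(\varphi_1(w))-t)$, as required.
\end{proof}

The rule is explicit when $\nu$ has exactly two atoms. Let $b$ be the mean of $\nu$, let $c>0$ be its variance, and let $a+b$ be the sum of the two atoms. Then $a$ lies strictly between the atoms, $\varphi_\nu(w)=w-b-c/(w-a)$, and we may take
\[
A+tB=\begin{pmatrix}b+t&\sqrt c\\ \sqrt c&a\end{pmatrix},
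\]
with eigenvalues $\lambda_\pm(t)$. For $x\le x'$, define a positive measure $K_{x,x'}=K_{x',x}$ by
\begin{equation}
\label{K}
K_{x,x'}(dy)=\tfrac12\,e^{a(x+x')+(b-a)y}
\Big[\varepsilon_x(dy)+\varepsilon_{x'}(dy)+\mathbf 1_{(x,x')}(y)\,(x'-x)\,S\big((y-x)(x'-y)\big)\,dy\Big],
\end{equation}
where $S(z)=\sum_{k\ge1}c^kz^{k-1}/(k!\,(k-1)!)$. Note that $c\le S(z)\le c\,e^{2\sqrt{cz}}$ for $z\ge0$.

The known $2\times2$ case of Stahl's theorem \citep{MK76} takes the form
\[
\tr\exp\left\{D\begin{pmatrix}\tau&\sqrt c\\ \sqrt c&0\end{pmatrix}\right\}
=1+e^{\tau D}+\int_0^De^{\tau z}\,D\,S\big(z(D-z)\big)\,dz,\qquad D\ge0 .
\]
To check it, expand in the off-diagonal entries. Closed paths with $2k$ jumps that spend time $z$ in the first state have total weight
$c^k\big[z^k(D-z)^{k-1}+z^{k-1}(D-z)^k\big]/(k!\,(k-1)!)$.
Taking $\tau=t+b-a$ and $D=x'-x$ gives
\begin{equation}
\label{Klaplace}
\int e^{ty}K_{x,x'}(dy)=\tfrac12\big(e^{x\lambda_+(t)+x'\lambda_-(t)}+e^{x\lambda_-(t)+x'\lambda_+(t)}\big).
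\end{equation}
Comparison with~\eqref{detrule} shows that, for independent copies $Y_1,Y_2$ of $Y$,
\begin{equation}
\label{twopoint}
\mathbf P\{Y^*\in\cdot\,\}=\frac1Z\,\E\big[K_{Y_1,Y_2}(\cdot)\big],\qquad Z=\E\big[K_{Y_1,Y_2}(\R)\big].
\end{equation}

We can now prove the main result.

\begin{theorem}
\label{main}
\begin{enumerate}[label=\rm(\roman*)]
\item For every $\delta\ge0$, the Cauchy rule~\eqref{cauchy} is well defined on bounded risks and satisfies {\rm(P)}, {\rm(E)}, and {\rm(M)}.
\item If $\delta>0$ and $Y$ is bounded and non-constant, then the law of $Y^*$ dominates a positive multiple of Lebesgue measure on each compact subinterval of $(\min Y,\max Y)$. In particular, $Q^*$ is continuous on $(0,1)$.
\item Every smoothing rule on finite domains that satisfies {\rm(P)}, {\rm(E)}, and {\rm(M)} is either the Cauchy rule for some $\delta\ge0$, or the degenerate rule $Y^*=\alpha\min Y+(1-\alpha)\max Y$ for some $\alpha\in[0,1]$.
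\end{enumerate}
\end{theorem}

\begin{proof}
{\em Part\/} (i). Existence and (P) follow from Theorem~\ref{exist}, and (E) holds because~\eqref{cauchy} commutes with shifts of $t$. Constants are left unchanged. For $\delta=0$ the rule is the identity. For $\delta>0$, let $\varrho$ be the density of $\delta C$. Integration by parts gives
\[
\E[Y^*]=\int\Pi_Y(s)\varrho(s)\,ds=\int\frac{\log M_Y(s)}{s}\,\big(-s\varrho'(s)\big)\,ds .
\]
Here $-s\varrho'(s)\ge0$, and $s^{-1}\log M_Y(s)$ respects stochastic order for each $s\ne0$. This proves (M).

\smallskip
{\em Part\/} (ii). We split off a two-atom rule. Put $c=\delta^2/4$, $\varphi_2(w)=w-c/w$, and
\[
\varphi_1(w)=\frac z2\Big(1+\sqrt{1+\delta^2/z^2}\Big),\qquad z=w+i\delta .
\]
The principal square root is holomorphic here because $|z|>\delta$. We have $\varphi_2(\varphi_1(w))=w+i\delta$. Since $\im z=(1+c/|\varphi_1|^2)\im\varphi_1$, the map $\varphi_1$ sends $\HH$ into $\HH$, and clearly $\varphi_1(iy)/(iy)\to1$.

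By Theorem~\ref{exist}, $Y^*$ is obtained by applying formula~\eqref{twopoint}, with $a=b=0$, to a risk $W$ with the same end points as $Y$. Let $[y_0,y_1]\subset(\min Y,\max Y)$, with $y_0<y_1$. With positive probability, independent copies of $W$ satisfy $W_1<y_0$ and $W_2>y_1$. On that event, $K_{W_1,W_2}$ has density at least $c(y_1-y_0)/2$ on $[y_0,y_1]$. This gives the lower bound. The support of $Y^*$ is thus an interval, so $Q^*$ is continuous.

\smallskip
{\em Part\/} (iii). The proof has three steps.

\smallskip
{\em Step 1: the rule averages the premium.}
The functional $\Phi(Y)=\E[Y^*]$ is monotone, additive over independent risks, and correct on constants. Hence $|\Phi(X)-\Phi(Y)|\le\|X-Y\|_\infty$, and $\Phi(Y)=\lim_n\Phi(\lfloor nY\rfloor/n)$ extends it to all bounded risks with the same properties. By \citet[Theorem 1]{MPST24}, such a functional has the form
\[
\Phi(Y)=\int_{[-\infty,\infty]}\frac{\log M_Y(r)}{r}\,\mu(dr)
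\]
for a probability measure $\mu$, where the integrand is read as $\min Y$, $\E[Y]$, $\max Y$ at $r=-\infty,0,\infty$. For finite $r$, the integrand equals $\int_0^1\Pi_Y(ru)\,du$. By (E), $\Pi_{Y^*}(t)=\Phi(Y^{[t]})$, and so
\begin{equation}
\label{avg}
\Pi_{Y^*}(t)=\int_\R\Pi_Y(t+s)\,\eta(ds)+\alpha_-\min Y+\alpha_+\max Y .
\end{equation}
Here $\alpha_\pm\ge0$ and $\eta(\R)+\alpha_-+\alpha_+=1$. The measure $\eta$ is a mixture of uniform laws on intervals with one end at $0$, so it is unimodal about $0$. If $\eta=0$, the rule is degenerate. Assume from now on that $\eta\neq0$, and put $G(w)=\int(w-s)^{-1}\eta(ds)$ for $w\in\HH$.

\smallskip
{\em Step 2: $G$ is meromorphic with positive integer residues.}
Fix $h>0$ and let $Y$ be uniform on $\{0,\pi/h\}$. Its premium
\[
L(t)=\frac{\pi/h}{1+e^{-\pi t/h}}
\]
has simple poles with residue $1$ at $w_j=i(2j+1)h$, $j\in\mathbb Z$. For $J\ge1$, the function $L(t)-\sum_{j=0}^{J-1}(t-w_j)^{-1}$ is holomorphic in the strip $\Sigma_J=\{-h<\im t<(2J+1)h\}$ and bounded on its closed substrips. Equation~\eqref{avg} therefore gives
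\begin{equation}
\label{poles}
\frac{M_{Y^*}'(t)}{M_{Y^*}(t)}=R_J(t)-\sum_{j=0}^{J-1}G(w_j-t),\qquad|\im t|<h,
\end{equation}
with $R_J$ holomorphic in $\Sigma_J$.

The left side is the logarithmic derivative of an entire function. The case $J=1$ thus continues $G$ meromorphically to $\im w>-2h$, with simple poles whose residues are positive integers. Since $h$ is arbitrary, the same is true on the whole plane. All poles lie in $\im w\le0$.

Identity~\eqref{poles} now holds throughout $\Sigma_J$, for every $J$. Consequently, the zeros of $M_{Y^*}$ are exactly
\begin{equation}
\label{zeros}
w_j-\zeta\quad\text{and}\quad\overline{w_j-\zeta},\qquad j\ge0,\quad\zeta\text{ a pole of }G,
\end{equation}
where each pair $(j,\zeta)$ contributes the residue at $\zeta$ to the multiplicity.

\smallskip
{\em Step 3: there is exactly one pole.}
By~\eqref{avg}, $0\le Y^*\le\pi/h$. If $N(r)$ counts the zeros of $M_{Y^*}$ in $|t|\le r$, Jensen's formula gives
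\[
\int_0^r\frac{N(x)}x\,dx\le\frac1{2\pi}\int_0^{2\pi}\frac{\pi r}{h}\max(\cos\phi,0)\,d\phi=\frac rh .
\]
If the residues of $G$ totalled at least $2$, then~\eqref{zeros} would give $N(r)\ge2r/h-O(1)$, a contradiction. If $G$ had no pole, then $M_{Y^*}$ would be a zero-free function of exponential type, and $\Pi_{Y^*}$ would be constant. This is also impossible, because $\Pi_{Y^*}'(t)=\int L'(t+s)\,\eta(ds)>0$. Hence $G$ has a single pole $\zeta=b-i\delta$, with $\delta\ge0$ and residue $1$.

Let $\nu$ be the law of $b+\delta C$, so that $G_\nu(w)=1/(w-\zeta)$. By Theorem~\ref{exist}, $\int L(t+s)\,\nu(ds)$ is the premium of a bounded risk. The computation in Step 2 shows that its moment generating function has the same zeros as $M_{Y^*}$. By Hadamard's factorization theorem, the two premiums differ by a constant. Therefore
\[
\int L'(t+s)\,(\eta-\nu)(ds)=0,\qquad t\in\R .
\]
The Fourier transform of $L'$ is $\pi\omega/\sinh(h\omega)$, which never vanishes, so $\eta=\nu$. It follows that $\alpha_\pm=0$, and unimodality about $0$ forces $b=0$. Equation~\eqref{avg} is now the Cauchy rule.
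\end{proof}

In particular, the Cauchy variable in~\eqref{cauchy} cannot be replaced by a centered normal or uniform one: for some risk, the average would not be a premium. The next theorem identifies the $\nu$-rules that survive on infinite domains.

\begin{theorem}
\label{extend}
The $\nu$-rule, restricted to bounded non-negative risks, extends to a weakly continuous map on all probability laws on $[0,\infty)$ if and only if $\nu((0,\infty))=0$. The extension is then unique and satisfies {\rm(P)}.
\end{theorem}

\begin{proof}
Fix $t<0$. The measure $\int_t^0\nu_r\,dr$ has mass $|t|$. Its Poisson integral at $w\in\HH$ is
\[
\frac1\pi\int_t^0\frac{\im\varphi_\nu(w)}{|\varphi_\nu(w)-r|^2}\,dr\le1 ,
\]
so it has a density $\xi_t$ with values in $[0,1]$. (This is Krein's spectral shift function.) For bounded $Y$, integrating~\eqref{nurule} gives
\begin{equation}
\label{shift}
M_{Y^*}(t)=\exp\Big(-\int\Pi_Y(s)\,\xi_t(s)\,ds\Big).
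\end{equation}

Suppose that $\nu((0,\infty))=0$. Then $\nu_r((0,\infty))=0$ for all $r\le0$. For finitely supported $\nu$ this holds because $A+rB$ can be taken negative semidefinite, and it passes to weak limits. So $\xi_t$ vanishes almost everywhere on $(0,\infty)$.

For any $Y\ge0$, the function $\Pi_Y$ is finite, non-negative, and non-decreasing on $(-\infty,0)$. As $0\le\xi_t\le1$ and $\int\xi_t=|t|$,
\begin{equation}
\label{tight}
\int\Pi_Y(s)\,\xi_t(s)\,ds\le\int_t^0\Pi_Y(s)\,ds=-\log M_Y(t).
\end{equation}
Let $Y_n\ge0$ converge in law to $Y$. Then $\Pi_{Y_n}\to\Pi_Y$ pointwise on $(-\infty,0)$, and boundedly on $(-\infty,-1]$. The integrals over $(-1,0)$ also converge, so Scheff\'e's lemma gives convergence in $L^1(-1,0)$. The right side of~\eqref{shift} is thus weakly continuous in the law of $Y$.

Taking $Y_n=\min(Y,n)$ shows that this right side is a pointwise limit of Laplace transforms. By~\eqref{tight}, it tends to $1$ as $t\uparrow0$. By the continuity theorem, it defines a probability law on $[0,\infty)$ that depends continuously on the law of $Y$. Uniqueness follows from the density of bounded laws, and (P) follows from linearity in $\Pi_Y$.

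Conversely, suppose that $\nu((0,\infty))>0$. Since $\nu_r\to\nu$ as $r\to0$, we have $\int_0^\infty\xi_{-1}>0$. Let $Y_n$ equal $n$ with probability $1/n$ and $0$ otherwise. Then $Y_n\to0$ in law, while $\Pi_{Y_n}(s)\to\infty$ for every $s>0$. Fatou's lemma and~\eqref{shift} give $\E[e^{-Y_n^*}]\to0$. Since $0^*=0$, continuity fails.
\end{proof}

\section{Smoothed Claim Counts}
\label{sec3}

In this section we compute the smoothed law of a count. We use the Cauchy rule on finite domains (Section~\ref{sec31}) and a two-atom rule on infinite domains (Section~\ref{sec32}).

\subsection{Binomial and Other Bounded Counts}
\label{sec31}

The rules commute with adding constants, so let $Y$ be integer valued with $\min Y=0$ and $\max Y=d\ge1$. Put $p_k=\mathbf P\{Y=k\}$. The probability generating function has no zero on $[0,\infty)$, and hence
\begin{equation}
\label{factor}
\sum_{k=0}^dp_kz^k=p_0\prod_{j=1}^d\big(1+e^{\theta_j}z\big),\qquad|\im\theta_j|<\pi .
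\end{equation}
For $\delta>0$, put $\kappa=\delta/\pi$ and
\[
m(\theta)=\int_0^1e^{\theta x}\sin^{\kappa-1}(\pi x)\,dx,\qquad
g_\theta(x)=\frac{e^{\theta x}\sin^{\kappa-1}(\pi x)}{m(\theta)}\,\mathbf 1_{(0,1)}(x).
\]

\begin{theorem}
\label{density}
Under the Cauchy rule with $\delta>0$, the variable $Y^*$ has the density
\begin{equation}
\label{conv}
f^*=g_{\theta_1}*\cdots*g_{\theta_d}.
\end{equation}
This density is continuous and strictly positive at every non-integer point of $(0,d)$, and at every point of $(0,d)$ if $\delta d>\pi$. The function $Q^*$ is continuous and strictly increasing.
\end{theorem}

\begin{proof}
Cauchy's beta integral gives
\[
m(t)=\frac{2^{1-\kappa}\,\Gamma(\kappa)\,e^{t/2}}
{\Gamma\big(\frac{\kappa+1}2+\frac{it}{2\pi}\big)\,\Gamma\big(\frac{\kappa+1}2-\frac{it}{2\pi}\big)} .
\]
Thus $m$ has simple zeros at $\pm i(y_k+\delta)$, where $y_k=(2k+1)\pi$ and $k\ge0$, and no others. In particular, $m(\theta_j)\neq0$. With $\ell(t)=1/(1+e^{-t})$, we have the partial fraction expansions
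\[
\ell(t)=\frac12+\sum_{k\ge0}\frac{2t}{t^2+y_k^2},\qquad
\frac{m'(t)}{m(t)}=\frac12+\sum_{k\ge0}\frac{2t}{t^2+(y_k+\delta)^2}.
\]
For real $t$ and $y>0$, we have $\E[(t+\delta C\pm iy)^{-1}]=(t\pm i(y+\delta))^{-1}$. The partial sums of the first series are uniformly bounded on $\R$, so $\E[\ell(t+\delta C)]=m'(t)/m(t)$. By analytic continuation, this holds for $|\im t|<\pi$.

Factorization~\eqref{factor} gives $\Pi_Y(t)=\sum_j\ell(t+\theta_j)$. Hence
$M_{Y^*}(t)=\prod_jm(t+\theta_j)/m(\theta_j)$, which proves~\eqref{conv}.

For any $\epsilon>0$, each $g_\theta$ is the sum of a continuous function with compact support and an integrable function supported within $\epsilon$ of $\{0,1\}$. So $f^*$ is continuous at points farther than $d\epsilon$ from the integers. If $\kappa d>1$ and $d\ge2$, then $g_\theta\in L^{d/(d-1)}$. By Young's inequality, $f^*$ is then a convolution of functions in the conjugate spaces $L^d$ and $L^{d/(d-1)}$, and is continuous everywhere. Positivity at points of continuity, and the continuity of $Q^*$, follow from Theorem~\ref{main}(ii). Finally, $Q^*$ is strictly increasing because $Y^*$ has no atoms.
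\end{proof}

A binomial$(d,p)$ count is thus smoothed into a sum of $d$ independent variables with density proportional to
\[
p^x(1-p)^{1-x}\sin^{\kappa-1}(\pi x),\qquad0<x<1 .
\]
For $\delta=\pi$, this is the continuous Bernoulli law of \citet{LC19}. For a general count, the factors in~\eqref{conv} are complex valued, and the positivity of their convolution is not visible from the formula. For example, the uniform law on $\{0,2\}$ has $\theta_{1,2}=\pm i\pi/2$, and $\delta=\pi$ gives $f^*(y)=(\pi/4)\sin(\pi y/2)$ on $(0,2)$.

\subsection{Poisson, Negative Binomial, and Other Unbounded Counts}
\label{sec32}

The next result covers every count distribution, including zero-inflated ones and those with infinite mean.

\begin{theorem}
\label{unbounded}
Let $\nu$ consist of exactly two atoms, both in $(-\infty,0]$, and let $Y$ be any non-constant variable with values in $\{0,1,2,\dots\}$. Then the law of $Y^*$ is given by~\eqref{twopoint}. It consists of atoms on the support of $Y$ and a density $f^*$ that is continuous and strictly positive at every non-integer point of $(\min Y,\sup Y)$. The function $Q^*$ is continuous on $(0,1)$.
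\end{theorem}

\begin{proof}
We have $\lambda_\pm(0)\le0$, so~\eqref{Klaplace} gives $K_{x,x'}(\R)\le1$ for $x,x'\ge0$. Hence the right side of~\eqref{twopoint} is continuous in the law of $Y$ with respect to total variation. Applying this to $\min(Y,n)$, together with Theorem~\ref{extend}, proves the formula.

Fix an integer $j\ge0$. On $(j,j+1)$, the measure $K_{x,x'}$ with $x\le x'$ vanishes unless $x\le j<x'$. In that case, it has a positive continuous density $k_{x,x'}$ there, and
\begin{equation}
\label{kbound}
k_{x,x'}(y)\le C_j\,x'\exp\Big(ax'+2\sqrt{c(j+1)x'}\Big)\le C_j' ,
\end{equation}
because $a<0$. The constants do not depend on $x,x',y$. The series defining $f^*$ therefore converges uniformly on $(j,j+1)$, and it is positive when $\min Y\le j<\sup Y$. The support of $Y^*$ is an interval, so $Q^*$ is continuous.
\end{proof}

A convenient choice is $\nu=(\varepsilon_0+\varepsilon_{-2\gamma})/2$ with $\gamma>0$, for which $a=b=-\gamma$ and $c=\gamma^2$. Then $\mathbf P\{Y^*=k\}=p_ke^{-\gamma k}M_Y(-\gamma)/M_Y(-2\gamma)$. As $\gamma\downarrow0$, the law of $Y^*$ tends to that of $Y$ in total variation. For a given $Y$, the jumps can therefore be removed by an arbitrarily small change.

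\section{Statistical Inference and Bootstrap Approximation}
\label{sec4}

Given an i.i.d.\ sample of size $n$ from the law of $Y$, let $\widehat F^*$ and $\widehat Q^*$ be obtained by applying a fixed rule to the empirical distribution. Fix levels $u_1,\dots,u_l\in(0,1)$, such as those of the C5NS, and put
\[
q_i=Q^*(u_i),\qquad
\mathbf T_n=\sqrt n\,\big(\widehat Q^*(u_1)-q_1,\dots,\widehat Q^*(u_l)-q_l\big).
\]
We call the bootstrap \emph{consistent} if the conditional law of the resampled version of $\mathbf T_n$ converges weakly, in probability, to the limit law of $\mathbf T_n$.

\subsection{Finite Domains}

In the setting of Section~\ref{sec31}, let $\mathbf p=(p_0,\dots,p_d)'$ and write $F^*(y;\mathbf p)$ for the integral of~\eqref{conv} over $(0,y)$.

\begin{theorem}
\label{cltfinite}
Use the Cauchy rule with $\delta>0$. Assume that $\delta d>\pi$, or else that no $q_i$ is an integer, which excludes $d-1$ levels. Then $\mathbf T_n$ converges in law to $\mathcal N(\mathbf 0,\mathbf{HDH}')$, where $\mathbf D=\operatorname{diag}(\mathbf p)-\mathbf{pp}'$ and the $i^{\rm th}$ row of $\mathbf H$ is $-\nabla_{\mathbf p}F^*(q_i;\mathbf p)/f^*(q_i)$. Each limiting variance is positive, and the bootstrap is consistent.
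\end{theorem}

\begin{proof}
Factorization~\eqref{factor} and formula~\eqref{conv} remain meaningful for complex vectors near $\mathbf p$. The resulting $F^*(y;\cdot)$ is a symmetric holomorphic function of $e^{\theta_1},\dots,e^{\theta_d}$. As a function of the coefficients, it is thus continuous, and holomorphic where the roots are distinct. By Riemann's extension theorem, it is holomorphic near $\mathbf p$. It is also continuous in $y$ and locally bounded uniformly in $y$. Cauchy's formula then shows that its gradient is jointly continuous.

Let probability vectors $\widetilde{\mathbf p}$ tend to $\mathbf p$, with smoothed quantiles $\widetilde q_i$. Then $\widetilde q_i\to q_i$, because $F^*$ is strictly increasing on $[0,d]$. By Theorem~\ref{density},
\[
0=F^*(\widetilde q_i;\widetilde{\mathbf p})-F^*(q_i;\mathbf p)
=\big(f^*(q_i)+o(1)\big)(\widetilde q_i-q_i)
+\nabla_{\mathbf p}F^*(q_i;\mathbf p)(\widetilde{\mathbf p}-\mathbf p)+o(|\widetilde{\mathbf p}-\mathbf p|).
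\]
So the quantile vector is differentiable at $\mathbf p$, with derivative $\mathbf H$. The multinomial central limit theorem and the ordinary and bootstrap delta methods \citep[Theorems 3.1 and 23.9]{vdV98} give the two limit statements.

Finally, the path $\theta\mapsto Y^{[\theta]}$ has tangent $\mathbf{Dk}$ at $\theta=0$, where $\mathbf k=(0,1,\dots,d)'$. By (E), the derivative of $F^*(q_i)$ along it is $\operatorname{Cov}(Y^*,\mathbf 1\{Y^*\le q_i\})<0$. No row of $\mathbf{HD}$ vanishes, so the diagonal of $\mathbf{HDH}'$ is positive.
\end{proof}

\subsection{Infinite Domains}

In the setting of Theorem~\ref{unbounded}, put
$V_i(x,x')=K_{x,x'}([0,q_i])-u_iK_{x,x'}(\R)$. Define
\[
\psi_i(x)=-\frac{2\,\E[V_i(x,Y)]}{Z\,f^*(q_i)}
\]
when $q_i$ is not an integer, and $\psi_i=0$ otherwise.

\begin{theorem}
\label{cltinfinite}
Under the assumptions of Theorem~\ref{unbounded}, suppose that no $u_i$ belongs to the countable set $\{F^*(j-),F^*(j):j=0,1,\dots\}$. Then $\mathbf T_n$ converges in law to a centered, possibly degenerate, normal vector with covariances $\E[\psi_i(Y)\psi_j(Y)]$, and the bootstrap is consistent.
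\end{theorem}

\begin{proof}
The empirical probability mass function converges in $\ell^1$, in probability. By~\eqref{twopoint} and~\eqref{kbound}, the estimated smoothed law converges in total variation, and its density converges uniformly on each $(j,j+1)$. In particular, $\widehat Q^*(u_i)\to q_i$ in probability.

If $q_i$ is an integer, then $F^*(q_i-)<u_i<F^*(q_i)$. Hence $\widehat Q^*(u_i)=q_i$ with probability tending to one.

Otherwise, the mean value theorem gives
\[
\widehat Q^*(u_i)-q_i=-\frac{\widehat F^*(q_i)-u_i}{f^*(q_i)+o_{\mathbf P}(1)}
=-\frac{n^{-2}\sum_{r,s=1}^nV_i(Y_r,Y_s)}{Z\,f^*(q_i)+o_{\mathbf P}(1)},
\]
where $Y_1,\dots,Y_n$ is the sample. The kernel $V_i$ is symmetric, bounded by $1$, and has mean zero. By Hoeffding's decomposition, the right side equals $n^{-1}\sum_r\psi_i(Y_r)+o_{\mathbf P}(n^{-1/2})$. This proves the central limit theorem.

The resampled mass function also converges in $\ell^1$, in probability, so the same two arguments apply to the resample. Subtract the two displayed expansions. The consistency of the bootstrap for von Mises statistics with bounded kernels \citep[Section 3]{BF81}, together with the Cram\'er--Wold device, completes the proof.
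\end{proof}

\section{Summary and Concluding Remarks}
\label{sec5}

For finitely supported real risks, pooling, Esscher transforms, and a monotone normalized mean determine the non-degenerate smoothing rules up to one parameter. The resulting Cauchy rule preserves the range of the risk and, for $\delta>0$, removes the jumps of the VaR. For Poisson risks, the same two operations rule out smoothing altogether. Among the $\nu$-rules, exactly those with $\nu$ carried by $(-\infty,0]$ extend continuously to all non-negative risks. Two atoms suffice to remove the jumps for every count and to obtain inference, outside a countable set of levels, without truncation or moments.

The results have the following limits. The width $\delta$ must still be chosen. The uniqueness proof uses two-point risks of arbitrarily small spread, so it does not cover rules defined only on integer-valued risks. Requirement (M) concerns the smoothed mean, and we do not claim that every smoothed quantile respects stochastic order. The mean is generally changed, and the convergence of $Y^*$ to $Y$ as $\delta\downarrow0$ is asserted only for fixed $Y$. On infinite domains we claim no uniqueness. The two-atom rules leave flat pieces in $Q^*$, and inequality~\eqref{tight} shows that the extended rules never raise the mean, so they should not be used as safety loadings.

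Lemma~\ref{det} also gives rules that commute with pooling when $B$ has rank greater than one. It remains open which regularity conditions force a rule satisfying (P) to be a limit of such determinant rules.

\begin{thebibliography}{99}
\small

\bibitem[Bauschke et al.(2001)]{BGLS01}
Bauschke, H.H., G\"uler, O., Lewis, A.S., and Sendov, H.S. (2001). Hyperbolic polynomials and convex analysis. {\em Canadian Journal of Mathematics}, 53, 470--488.

\bibitem[Bercovici and Voiculescu(1993)]{BV93}
Bercovici, H. and Voiculescu, D. (1993). Free convolution of measures with unbounded support. {\em Indiana University Mathematics Journal}, 42, 733--773.

\bibitem[Bickel and Freedman(1981)]{BF81}
Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. {\em Annals of Statistics}, 9, 1196--1217.

\bibitem[Brazauskas and Ratnam(2023)]{BR23}
Brazauskas, V. and Ratnam, P. (2023). Smoothed quantiles for measuring discrete risks. {\em North American Actuarial Journal}, 27, 253--277.

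\bibitem[Gerber and Goovaerts(1981)]{GG81}
Gerber, H.U. and Goovaerts, M.J. (1981). On the representation of additive principles of premium calculation. {\em Scandinavian Actuarial Journal}, 1981, 221--227.

\bibitem[Goovaerts et al.(2004)]{GKLT04}
Goovaerts, M.J., Kaas, R., Laeven, R.J.A., and Tang, Q. (2004). A comonotonic image of independence for additive risk measures. {\em Insurance: Mathematics and Economics}, 35, 581--594.

\bibitem[Harrell and Davis(1982)]{HD82}
Harrell, F.E. and Davis, C.E. (1982). A new distribution-free quantile estimator. {\em Biometrika}, 69, 635--640.

\bibitem[Helton and Vinnikov(2007)]{HV07}
Helton, J.W. and Vinnikov, V. (2007). Linear matrix inequality representation of sets. {\em Communications on Pure and Applied Mathematics}, 60, 654--674.

\bibitem[J{\o}rgensen(1987)]{J87}
J{\o}rgensen, B. (1987). Exponential dispersion models. {\em Journal of the Royal Statistical Society, Series B}, 49, 127--162.

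\bibitem[Lewis et al.(2005)]{LPR05}
Lewis, A.S., Parrilo, P.A., and Ramana, M.V. (2005). The Lax conjecture is true. {\em Proceedings of the American Mathematical Society}, 133, 2495--2499.

\bibitem[Lieb and Seiringer(2012)]{LS12}
Lieb, E.H. and Seiringer, R. (2012). Further implications of the Bessis--Moussa--Villani conjecture. {\em Journal of Statistical Physics}, 149, 86--91.

\bibitem[Loaiza-Ganem and Cunningham(2019)]{LC19}
Loaiza-Ganem, G. and Cunningham, J.P. (2019). The continuous Bernoulli: fixing a pervasive error in variational autoencoders. {\em Advances in Neural Information Processing Systems}, 32.

\bibitem[Machado and Santos Silva(2005)]{MSS05}
Machado, J.A.F. and Santos Silva, J.M.C. (2005). Quantiles for counts. {\em Journal of the American Statistical Association}, 100, 1226--1237.

\bibitem[Mehta and Kumar(1976)]{MK76}
Mehta, M.L. and Kumar, K. (1976). On an integral representation of the function $\mathrm{Tr}[\exp(A-\lambda B)]$. {\em Journal of Physics A}, 9, 197--206.

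\bibitem[Mu et al.(2024)]{MPST24}
Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024). Monotone additive statistics. {\em Econometrica}, 92, 995--1031. arXiv:2102.00618.

\bibitem[Sandomirskiy and Tamuz(2025)]{ST25}
Sandomirskiy, F. and Tamuz, O. (2025). On the origin of the Boltzmann distribution. {\em Mathematische Annalen}.

\bibitem[Simon(1995)]{Si95}
Simon, B. (1995). Spectral analysis of rank one perturbations and applications. In {\em Mathematical Quantum Theory II: Schr\"odinger Operators}, 109--149. American Mathematical Society.

\bibitem[Stahl(2013)]{S13}
Stahl, H.R. (2013). Proof of the BMV conjecture. {\em Acta Mathematica}, 211, 255--290.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A.W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Hutson(2011)]{WH11}
Wang, D. and Hutson, A.D. (2011). A fractional order statistic towards defining a smooth quantile function for discrete data. {\em Journal of Statistical Planning and Inference}, 141, 3142--3150.

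\bibitem[Yu et al.(2023)]{YBZ23}
Yu, D., Brazauskas, V., and Zitikis, R. (2023). Measuring discrete risks on infinite domains: theoretical foundations, conditional five number summaries, and data analyses. arXiv:2304.02723.

\end{thebibliography}

\end{document}
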